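# The Price of Polynomial Time in Dense Subgraph Discovery via Blurred-Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In *densest subgraph bandits*, a learner must identify the densest subgraph from noisy sums of edge weights. The offline problem is easy, so one might expect an efficient learner to match the instance-specific lower bound on the number of samples. We show that it cannot. When the queryable subsets are prescribed, the linear dependence of the known algorithm DS-Lin on its design constant is statistically unnecessary, yet essentially optimal for efficient learners unless NP ⊆ BPP. When every edge subset can be queried, approaching the lower bound is as hard as approximating the densest $k$-subgraph. Under the Dense versus Random hypothesis, every efficient learner then loses a factor $n^{1/2-o(1)}$ on $n$-vertex graphs. Finally, we give an efficient learner for this setting that loses only a factor $O(n\log n)$, up to the cost of confirming the edges that it reports.

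## 1. Introduction

*Dense subgraph discovery* is the search for a tightly connected group of vertices in a weighted graph. Its standard formulation, the *densest subgraph problem*, maximizes the induced weight per vertex and is solvable in polynomial time (Goldberg, 1984; Charikar, 2000). Prescribing the number of vertices gives the much harder *densest $k$-subgraph problem*, for which Bhaskara et al. (2010) obtain the approximation ratio $O(n^{1/4+\epsilon})$.

Kuroki et al. (2020) introduced *densest subgraph bandits* (*DS bandits*) for applications in which weights are visible only through noisy aggregates. Their algorithm DS-Lin samples from a prescribed family of vertex subsets according to a fixed allocation. Its sample bound depends on the smallest gap and is linear in a design constant $\rho$, which enters through a tractable relaxation of the confidence bound. They note that existing lower bounds do not apply directly to their model. They also point out that fixing the subset size would lead to the densest $k$-subgraph problem.

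The natural target for an improvement is the instance-specific lower bound $T^*(w)\log(1/\delta)$. In combinatorial pure exploration with linear rewards and semi-bandit feedback, Tzeng et al. (2023) attain this bound in polynomial time at high confidence, with polynomial sample complexity at moderate confidence. We ask how closely an efficient learner can approach the same target in DS bandits. We know of no earlier separation between efficient and unrestricted learners in this model. Appendix A discusses related work.

Our contribution has three parts.

1) For prescribed queries, an unrestricted learner loses only a constant factor and an efficient one can lose at most $\mathrm{poly}(n)\rho$. We prove that no efficient learner achieves $\mathrm{poly}(n)\rho^{1-\gamma}$ unless NP ⊆ BPP (Theorem 1).

2) For arbitrary queries, the densest $k$-subgraph problem reappears, although neither the queries nor the output have a size constraint. We turn an efficient, nearly optimal learner into an approximation algorithm for that problem. A second construction gives the conditional lower bound $n^{1/2-\gamma}$ (Theorem 2).

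3) For arbitrary queries, we design an efficient algorithm, DS-Cert, that loses a factor $O(n\log n)$ (Theorem 3).

## 2. Problem Statement

### 2.1 Densest subgraph bandits

Let $G=(V,E)$ be a known graph with $n$ vertices, $m\ge1$ edges and unknown weights $w\in\mathbb R_{>0}^E$. Write $x(F)=\sum_{e\in F}x_e$ and $f_x(S)=x(E(S))/|S|$, where $E(S)$ is the edge set induced by $S$. When $f_w$ has a unique maximizer, we call it $S^*$ and write $\Delta_{\min}$ for its gap to the second best set.

Querying $F\subseteq E$ returns $w(F)+\mathcal N(0,|F|)$, that is, each edge carries fresh unit Gaussian noise. We consider both query models of Kuroki et al. (2020), each in the fixed confidence setting.

**Problem 1 (prescribed queries).** The input lists a family $\mathcal S$ of vertex sets of size at least $k>2$. The learner may query $E(S)$ for $S\in\mathcal S$, and the indicator vectors $\chi_{E(S)}$ span $\mathbb R^E$. The design constant of the uniform allocation is
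$$\rho=\max_{x\in[-1,1]^E}x^\top\Lambda^{-1}x,\qquad \Lambda=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\chi_{E(S)}\chi_{E(S)}^\top .$$

**Problem 2 (arbitrary queries).** The learner may query any nonempty $F\subseteq E$.

Throughout, $\delta\le0.01$ and $\ell=\log(1/\delta)$. A learner is *$\delta$-correct* if, for every positive $w$, it returns a set that is not densest with probability at most $\delta$. It is *efficient* if its first $N$ rounds take time polynomial in $N$, $\ell$ and the input length. Observations are read to polynomially many bits, and we suppress this rounding.

### 2.2 Instance-optimal sample complexity

A *design* $\pi$ assigns a precision $\pi_F\ge0$ to each queryable set. Put
$$\|y\|_\pi^2=\sum_F\pi_F\,y(F)^2,\qquad \mathrm{cost}(\pi)=\sum_F\pi_F|F| .$$
An *alternative* to $w$ is a positive vector $x$ under which $S^*$ is not densest. A *certificate* for $w$ is a design with $\|x-w\|_\pi\ge1$ for every alternative $x$. Let $T^*(w)$ be the infimum of the costs of certificates. Up to a factor 2, this is the usual characteristic time. Our benchmark is
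$$T(w)=T^*(w)+\sum_{e\in E(S^*)}w_e^{-2}.$$
The second term is the cost of confirming that the reported edges have nonzero weight. Including it only strengthens the lower bounds.

Let $s=n+\Delta_{\min}^{-1}+\max_e(w_e+w_e^{-1})$, with $|\mathcal S|+\rho$ added in Problem 1. A $\delta$-correct learner with stopping time $\tau$ is **$A$-competitive** if
$$\mathbb E_w[\tau]\le A\cdot T(w)\log(1/\delta)+\mathrm{poly}(s)$$
for all $\delta$ and all instances with a unique optimum. The polynomial is arbitrary but fixed.

**Proposition 1.** *In both problems, every $\delta$-correct learner has $\mathbb E_w[\tau]\ge T^*(w)\log(1/\delta)$, and some learner, not necessarily efficient, is $O(1)$-competitive. In Problem 1, uniform allocation gives an efficient $\mathrm{poly}(n)\rho$-competitive learner.*

The proof uses standard arguments and is given in Appendix B. The last statement is the analogue of the guarantee for DS-Lin.

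## 3. Lower Bound for Problem 1

**Theorem 1.** *Fix $k>2$, $\gamma\in(0,1)$ and a polynomial $p$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner for Problem 1 is $p(n)\rho^{1-\gamma}$-competitive.*

The proof is given in Appendices C and D. The exponent of $\rho$ in Proposition 1 is therefore optimal, and no polynomial in $n$ alone bounds the price of efficiency.

In the hard instances, a few samples determine the total weight of certain triples of edges. Learning how the weight is divided within a triple takes about $\rho$ samples. The division matters exactly when an encoded graph has a small vertex cover, so stopping early amounts to refuting the existence of such a cover.

## 4. Lower Bounds for Problem 2

Theorem 1 relies on a badly conditioned family. We now show that a gap persists when the learner may query anything. We use the following special case of Hypothesis 2.3 of Chlamtáč et al. (2012), read for randomized algorithms.

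**Hypothesis 1 (Dense versus Random).** *For every $\alpha\in(0,1/2)$ there is $\beta>0$ such that no randomized polynomial-time algorithm does both of the following with probability $1-o(1)$: accept the random graph $G(q,q^{\alpha-1})$, and reject any given $q$-vertex graph in which some $K=\lceil q^\alpha\rceil$ vertices induce average degree at least $K^\beta$.*

**Theorem 2.** *Let $A(n)\ge1$ be nondecreasing, polynomially bounded and efficiently computable. Suppose that Problem 2 has an efficient $A(n)$-competitive learner.*

*(a) The optimal value of the densest $k$-subgraph problem on $q$-vertex graphs can be approximated within $O(A(q^2)\log q)$ in randomized polynomial time.*

*(b) If $A(n)=O(n^{1/2-\gamma})$ for some $\gamma>0$, then Hypothesis 1 is false.*

The proof is given in Appendices E and F.

Part (a) gives a gap under a worst-case assumption. Suppose that for no $\gamma>0$ can 3SAT on $N$ variables be solved in randomized time $2^{N^{1-\gamma}}$. The reduction of Manurangsi (2026, Theorem 1) then rules out, for every $\gamma>0$, efficiently distinguishing $q$-vertex graphs with a $k$-clique from those whose $k$-subgraphs all have edge density at most $2^{-(\log q)^{1-\gamma}}$. Hence no efficient learner is $2^{(\log n)^{1-\gamma}}$-competitive.

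**Idea of the proof.** We encode each edge of a graph $\Gamma$ by a block of vertices. If $\Gamma$ has no small dense subgraph, a cheap certificate exists. If it has one, a correct learner must sample the corresponding blocks heavily. One hidden subgraph need not increase the total number of samples much, so the stopping time alone is not enough. We therefore simulate the learner, delete the half of the blocks that it samples least, and repeat.

For (b), blocks have about $\sqrt n$ vertices. Since weights are positive, one aggregate query bounds what a whole block can contribute, and this suffices when $\Gamma$ is locally sparse. A learner that cannot rule out a small dense subgraph must examine the vertices of each block separately.

**Scope.** Part (a) holds for every query family containing the single edges. Part (b) holds for every family containing the vertex-induced sets. In all our hard instances $\Delta_{\min}\ge1/n$, and under each alternative that we construct, some set beats $S^*$ by at least $1/(2n)$. Theorems 1 and 2 thus also apply to $(\epsilon,\delta)$-PAC learners with $\epsilon<1/(2n)$.

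## 5. Algorithm for Problem 2

### 5.1 DS-Cert algorithm

DS-Cert alternates between estimating the weights and checking a certificate for the estimate. It follows the verification framework of Karnin (2016).

> **Algorithm 1 (DS-Cert).** For stages $j=1,2,\dots$:
>
> 1. Query each edge $M_j=2^j\lceil\sqrt\ell\rceil$ times (in Problem 1, each listed set). Let $\hat w$ be the least-squares estimate from these samples.
> 2. If $\hat w$ is positive and has a unique densest set $\hat S$, compute a certificate $\pi$ for $\hat w$. Otherwise, or if $\mathrm{cost}(\pi)>M_j$, go to the next stage.
> 3. Set $R_j=64(|\mathrm{supp}\,\pi|+\ell+j)$. Query each $F\in\mathrm{supp}\,\pi$ afresh $\lceil R_j\pi_F|F|\rceil$ times, and let $Y_F$ be the mean.
> 4. If $\sum_F\pi_F(Y_F-\hat w(F))^2<1/4$, return $\hat S$.

The new ingredient is the certificate in step 2. For each vertex $v$ and volume scale $W$, we build a design that detects every violating set of volume at most $W$ containing $v$. Its cost is proportional to $nW$. A violating set is detected through each of its vertices, so these designs can be scaled down by the volume and added.

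### 5.2 Sample complexity

**Theorem 3.** *With the certificate of Appendix G, DS-Cert is an efficient $O(n\log n)$-competitive learner for Problem 2.*

The proof is given in Appendix G. Every query is a star or the set $E(\hat S)$. On triangle-free graphs, which include the instances of Theorem 2, all these queries are vertex-induced.

## 6. Conclusion

We showed that learning the densest subgraph with the fewest samples is computationally hard, although finding it is easy. For prescribed queries, the exponent of $\rho$ is settled unless NP ⊆ BPP. For arbitrary queries our bounds do not match: the best efficient ratio lies between $n^{1/2-o(1)}$, under Hypothesis 1, and $O(n\log n)$. We have not optimized the additive polynomial, and we do not treat the fixed budget setting.

## References

- Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., and Vijayaraghavan, A. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.
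- Charikar, M. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.
- Chekuri, C., Shepherd, F. B., Oriolo, G., and Scutellà, M. G. Hardness of robust network design. *Networks*, 2007.
- Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
- Chen, S., Lin, T., King, I., Lyu, M. R., and Chen, W. Combinatorial pure exploration of multi-armed bandits. *NeurIPS*, 2014.
- Chlamtáč, E., Dinitz, M., and Krauthgamer, R. Everywhere-sparse spanners via dense subgraphs. *FOCS*, 2012. arXiv:1205.0144.
- Du, Y., Kuroki, Y., and Chen, W. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*, 2021.
- Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- Fujishige, S. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.
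- Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- Goldberg, A. V. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Karnin, Z. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. An empirical process approach to the union bound. *NeurIPS*, 2020.
- Kuroki, Y., Miyauchi, A., Honda, J., and Sugiyama, M. Online dense subgraph discovery via blurred-graph feedback. *ICML*, 2020.
- Manurangsi, P. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.
- Orecchia, L. and Zhu, Z. A. Flow-based algorithms for local graph clustering. *SODA*, 2014.
- Picard, J.-C. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.
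- Quanrud, K. Approximating directed connectivity in almost-linear time. Preprint, 2025.
- Tzeng, R.-C., Wang, P.-A., Proutiere, A., and Lu, C.-J. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. *NeurIPS*, 2023.

---

# Supplementary Material

## A. Related work

Our benchmark and Lemma 1 follow Garivier and Kaufmann (2016) and Chen et al. (2017). The edge gaps in Lemma 2 adapt those of Chen et al. (2014).

Katz-Samuels et al. (2020) give nearly optimal algorithms based on Gaussian widths. Their efficient version uses single-coordinate queries and an oracle for linear optimization with signed weights, which is NP-hard for subgraph density. Du et al. (2021) give efficient gap-dependent algorithms for full-bandit and partial linear feedback. Neither work proves computational lower bounds on sample complexity.

Theorem 1 is close in spirit to the hardness of checking a network against a polytope of demands (Chekuri et al., 2007). Our gadget encodes closure problems (Picard, 1976). The volume penalty in Appendix G, and the weighting of vertices by volume, are borrowed from local cut and connectivity algorithms (Orecchia and Zhu, 2014; Quanrud, 2025).

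## B. Technical lemmas and proof of Proposition 1

Fix $w$ with unique optimum $S^*$, and define
$$g_x(S)=|S|\,f_x(S^*)-x(E(S))=\langle c_S,x\rangle .$$
A positive $x$ is an alternative exactly when $g_x(S)<0$ for some $S$. For $x\ge0$, the function $g_x$ is submodular and vanishes at $\emptyset$ and $S^*$. Hence
$$g_x(S)\ge g_x(S\cap S^*)+g_x(S\cup S^*).\tag{1}$$
So it suffices to consider subsets and supersets of $S^*$.

**Lemma 1.** *Fix a $\delta$-correct learner. Let $\mathcal E_N$ be the event that it returns $S^*$ within $N$ queries. Let $\pi_F|F|$ be the expected number of queries to $F$ among its first $N$, under $w$. Then $\mathrm{cost}(\pi)\le N$, and every alternative $x$ satisfies*
$$\|x-w\|_\pi^2\ge2\ell\Pr\nolimits_w[\mathcal E_N]-2\log2 .$$

*Proof.* By the chain rule, the KL divergence between the truncated transcripts under $w$ and $x$ is $\|x-w\|_\pi^2/2$. We have $\Pr_x[\mathcal E_N]\le\delta$. Apply data processing and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. ∎

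Define the *edge gaps* $\Delta_e=\min\{g_w(S)/|c_S(e)|:c_S(e)\ne0\}$, and let $H(w)=\sum_e\Delta_e^{-2}$.

**Lemma 2.** $(n^2\Delta_{\min})^{-2}\le H(w)\le T(w)$.

*Proof.* Nonzero entries of $c_S$ have magnitude at least $1/n$. The second best set has $0<g_w(S)\le n\Delta_{\min}$. This gives the first inequality.

Let $S$ attain $\Delta_e$. If $c_S(e)<0$, raising $w_e$ by more than $\Delta_e$ gives an alternative. If $c_S(e)>0$, then $e\in E(S^*)$, and either $\Delta_e\ge w_e$ or lowering $w_e$ by slightly more than $\Delta_e$ gives an alternative. So every certificate has $\sum_{F\ni e}\pi_F\ge\Delta_e^{-2}$, except on edges of $E(S^*)$ with $\Delta_e^{-2}\le w_e^{-2}$. Sum over $e$. ∎

**Lemma 3.** *Suppose that step 2 of Algorithm 1 always produces a certificate of polynomial support. Suppose also that its cost is at most $B$ whenever $\|\hat w-w\|_\infty\le1/\mathrm{poly}(s)$, where $T(w)\le B\le\mathrm{poly}(s)$. Then the algorithm is $\delta$-correct and $\mathbb E_w[\tau]\le O(B\ell)+\mathrm{poly}(s)$.*

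*Proof.* Let $Z_j=\sum_F\pi_F(Y_F-w(F))^2$. Given $\pi$, the variable $R_jZ_j$ is dominated by a $\chi^2$ variable with $r=|\mathrm{supp}\,\pi|$ degrees of freedom. Since $\mathbb E e^{\chi_r^2/4}=2^{r/2}$, we get $\Pr[Z_j\ge1/16]\le\delta e^{-j}$.

If $Z_j<1/16$ and the algorithm stops, then $\|w-\hat w\|_\pi<3/4$. Thus $w$ is not an alternative to $\hat w$, and $\hat S$ is densest. A union bound over $j$ proves correctness.

Choose $\eta=1/\mathrm{poly}(s)$ with $mB\eta^2\le1/64$, so small that every $\hat w$ within $\eta$ of $w$ is positive, has the unique optimum $S^*$, and yields cost at most $B$. Call stage $j$ *good* if $M_j\ge B$, $\|\hat w-w\|_\infty\le\eta$ and $Z_j<1/16$. A good stage stops, because $\|\hat w-w\|_\pi\le1/8$.

The coordinates of $\hat w-w$ are centered Gaussians with variance at most $\mathrm{poly}(s)/M_j$. So there is a constant $c$ such that each stage with $M_j\ge s^c$ fails to be good with probability at most $e^{-\sqrt{M_j}}+\delta\le1/4$, independently of earlier stages. Stage $j$ always uses at most $\mathrm{poly}(s)(\ell+j)M_j$ samples. The expected total is therefore $\mathrm{poly}(s,\ell)$, even conditionally on the first stage. This settles the case $\sqrt\ell<s^c$.

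Otherwise the first stage fails with probability at most $2e^{-\ell^{1/4}}$, and this event contributes $\mathrm{poly}(s)$. A good first stage uses $\mathrm{poly}(s)\sqrt\ell+O(B\ell)$ samples. Since $B\ge s^{-2}$, this is $O(B\ell)+\mathrm{poly}(s)$ by the AM–GM inequality. ∎

*Proof of Proposition 1.* For the lower bound we may assume $\mathbb E_w[\tau]<\infty$. For large $N$, Lemma 1 shows that $\pi/\ell$ is a certificate, and $\mathrm{cost}(\pi)\le\mathbb E_w[\tau]$.

Every alternative has $\|x-w\|_1\ge\Delta_{\min}$. In Problem 2 this gives $T^*(w)\le m^2/\Delta_{\min}^2$. In Problem 1 we have $\|y\|_1^2\le\rho\,y^\top\Lambda y$. So precision $\rho/(|\mathcal S|\Delta_{\min}^2)$ on every listed set is a certificate, of cost at most $m\rho/\Delta_{\min}^2\le n^6\rho\,T(w)$ by Lemma 2. The gap of $\hat w$ is computed by $n$ densest subgraph computations, each forcing one vertex in or out. Lemma 3 gives the efficient learner.

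An unrestricted learner can use a nearly cheapest certificate for $\hat w$, supported on at most $m^2+1$ sets by Carathéodory's theorem. If $\pi$ certifies $w$, and $\hat w$ has the same optimum with $\|\hat w-w\|_\pi\le1/2$, then $4\pi$ certifies $\hat w$. Hence Lemma 3 applies with $B=O(T(w))$. ∎

## C. A gadget for Theorems 1 and 2

Start with an *anchor* edge $e_*=\{r,r'\}$ of weight $2\lambda$, and put $S^*=\{r,r'\}$. Every other vertex $v$ is either *passive* or has a *price* $c_v\ge0$ and one or two non-passive *parents*. In the latter case $v$ is joined to its parents by *heavy* edges, which share the weight $\lambda-c_v$ equally. The parent relation is acyclic. One vertex, the *hub*, has parent $r$ and price $K$, and no other vertex has a parent in $S^*$. All remaining edges are *light* and avoid $S^*$.

Call $X\subseteq V\setminus S^*$ *closed* if it has no passive vertex and $X\cup\{r\}$ contains all parents of its members. A nonempty closed set contains the hub. For closed $X$ and $x=w+y$,
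$$g_x(S^*\cup X)=\sum_{v\in X}c_v-x(\mathrm{light}(X))-y(\mathrm{heavy}(X))+\tfrac12|X|\,y_{e_*},\tag{2}$$
where $\mathrm{light}(X)$ and $\mathrm{heavy}(X)$ are the edges of each kind in $E(S^*\cup X)$. If $X$ is not closed, then
$$g_x(S^*\cup X)\ge\tfrac12(\lambda-\max_vc_v)-w(\text{light edges})-n\|y\|_1 .$$

In each application, the prices, the light weights and the perturbations $y$ under consideration are bounded by a polynomial independent of $\lambda$. We take $\lambda$ to be a sufficiently larger polynomial. Then heavy edges stay positive, and $g_x(S^*\cup X)\ge1$ whenever $X$ is not closed. Subsets of $S^*$ always have $g_x\ge0$. By (1), only (2) needs checking.

In our instances, (2) is at least 1 when $y=0$ and $X\neq\emptyset$. Thus $S^*$ is the unique optimum and $\Delta_{\min}\ge1/n$.

We encode a graph $\Gamma=(P,L)$. To distinguish it from $G$, we call its vertices *points* and its edges *links*.

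## D. Proof of Theorem 1

We decide whether $\Gamma$ has a vertex cover of size at most $\kappa$, where we may assume $\kappa<|L|$. Let $q=|P|+|L|$ and $\eta=1/(24|L|)$. Let $J=\lceil C\log q\rceil$ for a constant $C$ chosen below.

**Instance.** The hub has price $K=2|L|-\kappa-\frac12$. Each point is a child of the hub with price 1. Each link $i$ has a child $v_i$ of the hub with price 0, and a passive vertex $u_i$. Three light edges meet at $v_i$: one of weight $\eta$ to each endpoint of $i$, and one of weight $2+\eta$ to $u_i$. At $y=0$, (2) is at least $K-\frac1{12}\ge1$.

For each edge $e$ of weight $\eta$, add a private *chain*. This is a matching on new passive vertices, with edges $e_0,\dots,e_J$ and $e'_j,e''_j$ for $0\le j<J$, all of weight 3.

The queries are the anchor, each heavy edge, the light triple at each $v_i$, and the following sets for each chain:
$$\{e_0\},\quad\{e_j,e_j'\},\quad\{e_j,e''_j\},\quad\{e'_j,e''_j,e_{j+1}\}\quad(0\le j<J),\quad\{e_J,e\}.$$
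Each query is induced by its endpoints. Solving along the chains expresses every edge weight as a combination of query values with coefficients at most $2^J$ in magnitude. So the queries span $\mathbb R^E$, and $\rho\le\mathrm{poly}(n)4^J$.

**No small cover.** Put precision $(100n^2)^2$ on every query. Let $x=w+y$ be positive with $\|y\|_\pi<1$. Every queried sum of $y$ is then smaller than $1/(100n^2)$ in magnitude. By positivity, $|y_e|\le10$ for every edge.

Let $X$ be nonempty and closed, and suppose that its set $Y$ of points leaves $u$ links uncovered. Then $|Y|+u\ge\kappa+1$. By positivity, a covered link contributes at most the weight of its whole triple to $x(\mathrm{light}(X))$, and an uncovered link contributes nothing. So (2) is at least
$$K+|Y|-2(|L|-u)-\tfrac14=|Y|+2u-\kappa-\tfrac34>0 .$$
The design is a certificate, and $T(w)\le\mathrm{poly}(n)$.

**A small cover $Y$.** For each link $i$, choose a light edge $e$ from $v_i$ to $Y$. Set $y_e=2$ and $y_{v_iu_i}=-2$. On the chain of $e$, set $y_{e_j}=-2^{j+1-J}$ and $y_{e'_j}=y_{e''_j}=2^{j+1-J}$. All other coordinates of $y$ are zero.

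The vector $w+y$ is positive. On the set consisting of the hub, $Y$ and all $v_i$, (2) is at most $K+\kappa-2|L|=-\frac12$. So $w+y$ is an alternative. Only the queries $\{e_0\}$ change in mean, each by $2^{1-J}$. Hence $\|y\|_\pi^2\le4^{1-J}\mathrm{cost}(\pi)$ for every design.

**Minimum query size.** Add a matching $Z$ of $k+1$ unit-weight edges on new passive vertices. Add $Z$ to every query, and also list $Z$ and each $Z\setminus\{e\}$. All sets now have at least $k$ vertices. Each old query and each edge of $Z$ is a difference of two new queries. So the bounds on $\rho$ and $T(w)$ persist, and the bound on $\|y\|_\pi$ is unchanged.

**Reduction.** Suppose that an efficient $p(n)\rho^{1-\gamma}$-competitive learner exists. Without a small cover, and for large $q$,
$$\mathbb E_w[\tau]\le q^c4^{(1-\gamma)J}\ell+\mathrm{poly}(q),$$
where $c$ does not depend on $C$. Choose $C$, and then a multiple $\ell=\mathrm{poly}(q)$ of 10, so that this is at most $4^J\ell/100$.

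Simulate the learner on $w$ for $N=4^J\ell/10$ rounds, which takes polynomial time. Without a small cover, Markov's inequality gives $\Pr[\mathcal E_N]\ge0.89$. With a small cover, Lemma 1 gives $\Pr[\mathcal E_N]\le0.2+(\log2)/\ell<1/3$. So vertex cover is in BPP. ∎

## E. Technical lemmas for Theorem 2

Let $\Gamma$ have at least one link and no isolated points. Fix integers $K\ge2$, $b\ge1$ and $0\le d\le b$, and a number $\mu\in[0,1]$ that is zero exactly when $d=0$. Apply the gadget as follows.

- The hub has price $K$.
- Each point is a child of the hub with price 1.
- There are $d$ *ground* vertices, children of the hub with price 0.
- Each link has a *block* of $b$ vertices. Each of them has price $\mu/b$, and its parents are the endpoints of the link.
- Each block vertex is joined to each ground vertex by a light edge of weight $\mu/(bd)$.

The graph is bipartite, and $n\le7b|L|$. For $Y\subseteq P$, let $t(Y)$ count the links inside $Y$, and let $h(Y)=K+|Y|$. The price of a block vertex equals its total light weight. So at $y=0$, (2) is at least $h(Y)$ on every nonempty closed set with point set $Y$.

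**Lemma 4.** *Suppose that $\sigma,\sigma'\ge0$ satisfy, for every $Y\subseteq P$,*

*(i) $1+|Y|+t(Y)\le\sigma h(Y)^2$, and*

*(ii) $\mu\,t(Y)\le h(Y)/4$ or $t(Y)\le\sigma'h(Y)^2$.*

*Then $T(w)\le C_0|L|b^2(\sigma+\sigma'd)$ for an absolute constant $C_0$.*

*Proof.* Use precision $64\sigma b$ on each heavy edge and $16\sigma bn$ on the anchor. If $d>0$, also use precision $16\sigma$ on the set of all light edges of each block, and $4\sigma'b$ on the light star of each block vertex. The cost is $O(|L|b^2(\sigma+\sigma'd))$. Taking $Y=\emptyset$ gives $\sigma\ge K^{-2}$, which also covers the term $(2\lambda)^{-2}$ in $T(w)$.

Let $x=w+y$ be positive with $\|y\|_\pi<1$. Then $\|y\|_1\le\mathrm{poly}(n,K)$, using positivity for the light edges. Take a nonempty closed set $X$ with point set $Y$, and write $t=t(Y)$ and $h=h(Y)$. By (i),
$$|X|\le1+|Y|+d+bt\le2\sigma bh^2 .$$
There are at most $2|X|$ edges in $\mathrm{heavy}(X)$, so Cauchy–Schwarz gives $|y(\mathrm{heavy}(X))|\le h/4$. Since $|X|^2\le2\sigma bnh^2$, we also have $\frac12|X||y_{e_*}|\le h/4$.

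It remains to show that $x(\mathrm{light}(X))$ exceeds the total price of the block vertices in $X$ by at most $h/2$. The set $X$ meets at most $t$ blocks.

If $\mu t\le h/4$, positivity bounds $x(\mathrm{light}(X))$ by the total light weight of these blocks. This is at most $\mu t+\sqrt{t/(16\sigma)}\le h/2$.

Otherwise $t\le\sigma'h^2$. Positivity bounds the excess by the sum of $y$ over the light stars of the block vertices in $X$. This is at most $\sqrt{bt/(4\sigma'b)}\le h/2$.

In both cases (2) is nonnegative. ∎

Let $D=\max(d,1)$. Give each block vertex $v$ a *probe* $Q_v$ of $D$ edges: its light star if $d>0$, and one of its heavy edges otherwise. The probes are disjoint. For the design $\pi$ of Lemma 1, define the *usage* of link $i$ as
$$u_i=\sum_F\pi_F\sum_{v\text{ in block }i}|F\cap Q_v| .$$
It is the expectation of an observable quantity, and these quantities sum to at most $N$ in every run. Put $t_1=6K/\mu$ if $d>0$, and $t_1=0$ otherwise.

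**Lemma 5.** *Suppose that $\Pr_w[\mathcal E_N]\ge1/2$ and that $u_i\le3N/|L|$ for all $i\in L'\subseteq L$. If a set $Y$ of at most $K$ points spans $t>t_1$ links of $L'$, then*
$$t\le\frac{216K^2N}{b^2D|L|\ell}.$$

*Proof.* Put $\theta=6K/(tb)$. Give each of the $tb$ vertices in these blocks an independent uniform sign $\xi_v$. Let $y$ equal $\xi_v\theta/D$ on $Q_v$ and zero elsewhere. The vector $w+y$ is positive, since $t>t_1$ gives $\theta<\mu/b$ when $d>0$. By independence and $|F\cap Q_v|\le D$,
$$\mathbb E_\xi\|y\|_\pi^2=\frac{\theta^2}{D^2}\sum_F\pi_F\sum_v|F\cap Q_v|^2\le\frac{\theta^2}{D}\cdot\frac{3tN}{|L|}=\frac{108K^2N}{tb^2D|L|}.$$
Fix signs for which $\|y\|_\pi^2$ is at most this value. Negating all signs preserves the norm, so we may assume that at least half are positive.

Let $X$ consist of the hub, $Y$, the ground vertices and the block vertices with positive sign. Then (2) is at most $2K-\theta tb/2=-K$, so $w+y$ is an alternative. Lemma 1 gives $\|y\|_\pi^2\ge\ell-2\log2\ge\ell/2$, and the claim follows. ∎

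## F. Proof of Theorem 2

Let $\Gamma$ have $q$ points. Fix parameters $K,b,d,\mu,\sigma,\sigma'$, which we specify below. Let $\bar A$ bound $A(n)$ on the instances built from $\Gamma$ and its subgraphs. Choose $\ell=\mathrm{poly}(q)$ so large that the learner's additive term is at most $C_0\sigma\ell$ on all of them.

> **Algorithm 2 (sparsity test).** While $L\ne\emptyset$:
>
> 1. Delete isolated points and build the instance of Appendix E. Set $N=\lceil20C_0\bar A|L|b^2(\sigma+\sigma'd)\ell\rceil$.
> 2. By repeatedly simulating $N$ rounds of the learner on $w$, estimate $\Pr[\mathcal E_N]$ within $0.1$ and each $u_i$ within $N/|L|$.
> 3. Reject if the estimate of $\Pr[\mathcal E_N]$ is below $0.7$. Otherwise delete the $\lceil|L|/2\rceil$ links with the smallest estimated usage.
>
> Accept when $L$ is empty.

There are $O(\log q)$ iterations. By Hoeffding's inequality, polynomially many simulations make all estimates accurate with probability at least $1-2^{-q}$. We assume this event.

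*Completeness.* Conditions (i) and (ii) of Lemma 4 pass to subgraphs. If they hold for $\Gamma$, then $\mathbb E_w[\tau]\le N/10$ in every iteration. Hence $\Pr[\mathcal E_N]\ge0.89$, and the test accepts.

*Soundness.* The estimated usages sum to at most $N$. So each deleted link has estimated usage at most $2N/|L|$ and true usage at most $3N/|L|$. If the test accepts, Lemma 5 applies to the links deleted in every iteration. Every $K$ points of $\Gamma$ then span at most
$$O\Big(\big(t_1+\bar AK^2(\sigma/D+\sigma')\big)\log q\Big)\tag{3}$$
links. This step uses only that the learner is $\delta$-correct.

**Part (a).** Take $b=1$ and $d=\mu=\sigma'=0$. Then $n\le q^2$ for $q\ge3$, so we may set $\bar A=A(q^2)$. Let $\mathrm{OPT}$ be the largest number of links on $K$ points.

Suppose that $t_0\ge\max(K,\mathrm{OPT})$. Averaging over $K$-subsets gives
$$t(Y)\le t_0\max\Big\{1,\frac{|Y|(|Y|-1)}{K(K-1)}\Big\}\le\frac{2t_0h(Y)^2}{K^2}.$$
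Also $1+|Y|\le h(Y)^2/K$. So (i) holds with $\sigma=3t_0/K^2$, and (ii) is trivial.

Run the test with this $\sigma$ for $t_0=K,2K,4K,\dots$ until it accepts. The accepted value satisfies $t_0\le2\max(K,\mathrm{OPT})$, and (3) gives $\mathrm{OPT}=O(t_0\bar A\log q)$. If $|L|>K/2$, then $\mathrm{OPT}\ge\lfloor K/2\rfloor$, so this is the required approximation. Otherwise $\mathrm{OPT}=|L|$.

**Part (b).** We may assume $\gamma<1/2$. Put $\alpha=\gamma/4$ and $c=\lceil2/\alpha\rceil$, and take
$$K=\lceil q^\alpha\rceil,\quad b=d=q,\quad\mu=\frac1{4c},\quad\sigma=2,\quad\sigma'=q^{5\alpha-1}.$$
Reject at once if $|L|>q^{1+\alpha}$, and otherwise run the test. Condition (i) holds for every graph.

Let $\Gamma\sim G(q,q^{\alpha-1})$. With high probability $|L|\le q^{1+\alpha}$. A fixed set of $j\le q^{1-2\alpha}$ points spans at least $cj$ links with probability at most
$$\Big(\frac{e\,j\,q^{\alpha-1}}{2c}\Big)^{cj}\le q^{-2j}.$$
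By a union bound, with high probability all such sets have $\mu t(Y)\le|Y|/4$. Larger sets have $t(Y)\le q^{1+\alpha}\le\sigma'h(Y)^2$. So (ii) holds and the test accepts.

Now let $\Gamma$ be any accepted graph. Since $n\le7q^{2+\alpha}$, we may take $\bar A=O(q^{1+\alpha/2-2\gamma})$. Then
$$\bar AK^2(\sigma/D+\sigma')=O(q^{7.5\alpha-2\gamma})=o(1).$$
By (3), every $K$ points span $O(K\log q)$ links. For every fixed $\beta>0$ and large $q$, this is less than $K^{1+\beta}/2$. The test therefore contradicts Hypothesis 1. ∎

## G. Proof of Theorem 3

Given $w$, we construct in polynomial time a certificate of cost $O(n\log n)H(w)$. This suffices. Indeed, if $\|\hat w-w\|_\infty\le\Delta_{\min}/(2mn)$, then $g_{\hat w}\ge g_w/2$, so $H(\hat w)\le4H(w)\le4T(w)$, and Lemma 3 applies. Isolated vertices can be discarded.

**Three cases.** We use three set functions $\varphi_x$, each with a ground set $U$, a set of relevant edges and a number $\nu$.

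| Case | $U$ | $\varphi_x(X)$ | Relevant edges | $\nu$ |
|---|---|---|---|---|
| 1 | $V\setminus S^*$ | $g_x(S^*\cup X)$ | $E\setminus E(S^*)$ | $0$ |
| 2 | $S^*$ | $g_x(X)$ | $E(S^*)$ | $1/\lvert S^*\rvert$ |
| 3 | $S^*$ | $g_x(S^*\setminus X)$ | $E(S^*)$ | $1/\lvert S^*\rvert$ |

Each $\varphi_x$ is submodular for $x\ge0$ and vanishes at $\emptyset$, and $\varphi_w\ge0$. By (1), every alternative $x$ has, in one of the cases, a set $X$ with $\varphi_x(X)<0$ and $\nu|X|\le1/2$.

Fix a case. For $v\in U$, let $X_v$ attain
$$a_v=\min\Big\{\frac{\varphi_w(X)}{1-\nu|X|}:v\in X,\ \nu|X|<1\Big\}>0 .$$
Discrete Newton iteration computes $a_v$ with $O(n)$ submodular minimizations. For every $X\ni v$ we have $\varphi_w(X)+a_v\nu|X|\ge a_v$.

In cases 1 and 2, charge each relevant edge to an endpoint in $U$ with the largest $a_v$. In case 3, charge it to both endpoints. Let $\mathrm{vol}(v)$ be one plus the number of edges charged to $v$, and extend $\mathrm{vol}$ additively to sets.

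**Lemma 6.** $\sum_{v\in U}\mathrm{vol}(v)/a_v^2=O(H(w))$.

*Proof.* It suffices to show that $\Delta_e\le4a_v$ when $e$ is charged to $v$, and that every $v$ has an incident edge with $\Delta_e\le8a_v$.

In case 3, every relevant edge at $v$ has coefficient $1-\nu|X_v|$ in $\varphi_x(X_v)$. So $\Delta_e\le a_v$. Such an edge exists because $S^*$ is densest.

In cases 1 and 2, let $e=\{u,v\}$ be charged to $v$, and put $X_u=\emptyset$ if $u\notin U$. If $\nu|X_u|$ and $\nu|X_v|$ are both at most $1/4$, take $X=X_u\cup X_v$. Then $\varphi_w(X)\le2a_v$ by submodularity and nonnegativity, and the coefficient of $e$ has magnitude at least $1/2$. Otherwise take $X\in\{X_u,X_v\}$ with $\nu|X|>1/4$. Then $\varphi_w(X)\le a_v(1-\nu|X|)$, and the coefficient has magnitude $\nu|X|$ or $1-\nu|X|$. Either way, $\Delta_e\le4a_v$.

If some relevant edge at $v$ has all its $U$-endpoints in $X_v$, its gap is at most $a_v$. Otherwise $\varphi_w(X_v)=\varphi_w(X_v\setminus\{v\})+f_w(S^*)$, so $a_v\ge f_w(S^*)$. Singletons give $a_u\le2f_w(S^*)$ for all $u$. By the previous paragraph, every relevant edge then has $\Delta_e\le8a_v$. ∎

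We use standard facts about a submodular function $\psi$ with $\psi(\emptyset)=0$ (Edmonds, 1970; Fujishige, 1980; Grötschel et al., 1988).

- The *greedy vector* $z$ of an ordering of $U$ lists the marginal values of $\psi$ along it. It satisfies $z(X)\le\psi(X)$ for all $X$.
- For positive weights $\omega$, there is a base $z$ such that every set $X=\{u:z_u/\omega_u\le\theta\}$ is *tight*, that is, $z(X)=\psi(X)$.
- This base is a convex combination of at most $|U|$ greedy vectors whose orderings are nondecreasing in $z_u/\omega_u$. The base and the combination can be computed in polynomial time.

**Lemma 7.** *For $v\in U$ and $W\ge1$, one can compute in polynomial time a design $\pi^{v,W}$ of cost $O(nW/a_v^2)$ with the following property. If $x\ge0$ and $\varphi_x(X)<0$ for some $X\ni v$ with $\nu|X|\le1/2$ and $\mathrm{vol}(X)\le W$, then $\|x-w\|_{\pi^{v,W}}\ge1$.*

*Proof.* Write $a=a_v$ and
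$$\psi(X)=\varphi_w(X)+a\nu|X|+\frac{a}{8W}\mathrm{vol}(X).$$
Take $\omega_v=1$ and $\omega_u=1/(8n)$ for $u\ne v$, and let $z$ be the base above. Since $\psi$ is positive on nonempty sets, tightness of the first level set gives $z>0$. Put $p_u=\omega_u/z_u$. The level sets of $p$ are tight, so
$$\frac98\ge\sum_uz_up_u=\int_0^\infty\psi(\{u:p_u\ge\theta\})\,d\theta\ge ap_v+\frac a{8W}\sum_u\mathrm{vol}(u)p_u .$$
Consequently,
$$z_v\ge\frac{8a}9,\qquad\sum_u\mathrm{vol}(u)p_u\le\frac{9W}a.\tag{4}$$

Let $\mathbb E$ average over the orderings that represent $z$. Along one ordering, the marginal value of $\varphi_x$ at $u$ is the linear function
$$\partial_u(x)=\pm\big(x(F_u)-f_x(S^*)\big).$$
Here $F_u$ consists of the relevant edges whose last endpoint in $U$ is $u$ (in case 3, whose first endpoint is $u$). The ordering is nonincreasing in $p$, so the charging rule gives $\sum_up_u(|F_u|+1)\le\sum_u\mathrm{vol}(u)p_u$.

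For each $u$, add precision $36/(az_u)$ to $F_u$, if it is nonempty, and precision $36/(az_u|S^*|^2)$ to $E(S^*)$. Let $\pi^{v,W}$ be the average of these designs over the orderings. Since $1/z_u\le8np_u$ and $|E(S^*)|\le|S^*|^2$, its cost is $O(nW/a^2)$ by (4). For $y=x-w$,
$$\|y\|_{\pi^{v,W}}^2\ge\frac{18}a\,\mathbb E\sum_u\frac{\partial_u(y)^2}{z_u}.\tag{5}$$

Now let $X$ be as in the statement. Submodularity of $\varphi_x$ gives
$$0>\varphi_x(X)\ge\mathbb E\sum_{u\in X}\partial_u(x)\ge z(X)-\frac{5a}8+\mathbb E\sum_{u\in X}\partial_u(y).$$
As $z(X)\ge8a/9$, it follows that $\mathbb E\sum_{u\in X}|\partial_u(y)|\ge z(X)/4$. By Cauchy–Schwarz,
$$\mathbb E\sum_{u\in X}\frac{\partial_u(y)^2}{z_u}\ge\frac{z(X)}{16}\ge\frac a{18}.$$
Together with (5), this proves the lemma. ∎

Finally, let $\pi$ be the sum over the three cases of
$$\sum_{W}\sum_{v\in U}\frac{2\,\mathrm{vol}(v)}W\,\pi^{v,W},$$
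where $W=1,2,4,\dots$ ranges over the $O(\log n)$ powers of two below $2\,\mathrm{vol}(U)$. By Lemmas 6 and 7, $\mathrm{cost}(\pi)=O(n\log n)H(w)$.

Given an alternative $x$, take a case and a set $X$ with $\varphi_x(X)<0$ and $\nu|X|\le1/2$. Choose $W$ with $W/2<\mathrm{vol}(X)\le W$. Lemma 7 applies to every $v\in X$, so
$$\|x-w\|_\pi^2\ge\sum_{v\in X}\frac{2\,\mathrm{vol}(v)}W\ge1 .$$
Hence $\pi$ is a certificate. ∎
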